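\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\rin}{r_{\mathrm{in}}}
\newcommand{\rout}{r_{\mathrm{out}}}
\newcommand{\rint}{r_{\mathrm{int}}}
\newcommand{\pc}{\mathrm{pc}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\eps}{\varepsilon}

\title{A Gauge Region Leaks at an Integer Order: Sharp Finite-Sample Gate Quotients for Code World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sampling gate says nothing about a world model beyond the gate's reach. Aguilar Mart\'in made this precise with a gate quotient for acceptance with certainty, and showed that filling in a closed, thick ring is an unfalsifiable and harmless error. We prove sharp quantitative forms of both results. First, for arbitrary deterministic dynamics, the play cost of a sampling planner is at most the gate's per-rollout falsification probability times a weighted \textbf{count of paths in the planner's search graph}. This constant is optimal for every graph. Second, consider a shell of thickness $w$ in $\mathbb R^n$, a limiting step length $\Delta$, and a channel of angular width $\gamma$. At every sufficiently long horizon, the filled model's falsification probability and its play cost for a greedy sampling planner both have \textbf{exact order $\gamma^{(n-1)\lfloor w/\Delta\rfloor}$}. In particular, on the closed shell the error is unfalsifiable and harmless at all horizons if and only if $w\ge\Delta$. On the original $80$-step ring, where the known upper bound was $O(\sqrt\gamma)$, the falsification probability has order $\gamma^2$ for a facing channel and $\gamma^3$ for a hidden one. In the plane the entry probability is Lipschitz in $\gamma$, and it need not be monotone.
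\end{abstract}

\section{Introduction}

A code world model is a synthesized program that a planner consults in place of the true dynamics \citep{lehrach}. Before use it must pass a \emph{sampling gate}, by reproducing every transition of $N$ random rollouts. \citet{ring}, henceforth the ring paper, describes what passing means in the limit. By its \emph{gate quotient} (Proposition~1 there), a model is accepted with certainty exactly when its errors form a null set for the gate's queries. A model that is right on the whole reachable set is moreover interchangeable with the truth for policies that stay in that set. Its \emph{unfalsifiable-and-harmless theorem} (Proposition~2 there) supplies an example: if a closed ring is thicker than the limiting step length, a model that fills in the hole passes every gate and changes no decision.

Both statements concern events of probability zero. They leave open what a gate of finite size certifies about play, and what survives once a channel of width $\gamma$ is cut in the ring. On the second question, the ring paper proves $0<\rint\le1033\sqrt\gamma$ for the probability $\rint$ that a rollout enters the hole through a facing channel. We answer both questions with matching upper and lower bounds.

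\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The gate quotient at finite size} (Section~\ref{sec:theory}). Over sampling planners with a given search graph, the worst expected cost that passes a gate of size $N$ is $(1+o(1))\Lambda/(\mathrm eN)$, where $\Lambda$ is an explicit weighted path count (Theorem~\ref{thm:quotient}). Every model accepted with certainty at the planner's depth is harmless, even if it is wrong inside the reachable set.
\item \textbf{The leak law} (Section~\ref{sec:leak}). Theorem~\ref{thm:leak} extends the unfalsifiable-and-harmless theorem to every thickness, dimension and channel orientation. The exponent $(n-1)\lfloor w/\Delta\rfloor$ is sharp for falsification and for harm. The earlier theorem is the case $\gamma=0$, $w>\Delta$.
\item \textbf{Exact orders on the original instrument} (Section~\ref{sec:default}). At horizon $80$ the facing channel has order $\gamma^2$ and the hidden channel has order $\gamma^3$. From horizon $91$ on, the facing channel has order $\gamma$ (Theorem~\ref{thm:default}).
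\item \textbf{The $\gamma$-curves} (Section~\ref{sec:curves}). The H\"older-$\frac12$ modulus improves to a Lipschitz one. The two monotonicity statements that the ring paper leaves open at horizon $80$ are both false at horizon $33$.
\end{enumerate}

In short, the price of looking behind a wall is one factor of the channel's cross-section for each landing that must be made inside the channel.

\section{The instrument: a shell with a channel}
\label{sec:instrument}

Fix $n\ge2$, $\beta\in(0,1)$ and $g>0$, and put $d=n-1$. A state is a position $x\in\mathbb R^n$ together with a velocity $u$, measured per step. An action is a thrust $e$ with $|e|\le1$. It proposes the \emph{landing} $y=x+\beta u+ge$. Given a freeze set $M$, the next state is $(x,0)$ if $y\in M$ (a \emph{freeze}) and $(y,y-x)$ otherwise (a \emph{move}). Step $t$ uses thrust $e_t$, has landing $y_t$, and produces $(x_t,u_t)$. Episodes start at rest.

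Write $\Delta=g/(1-\beta)$, $\lambda=\beta/(1-\beta)$ and $L_t=\Delta\bigl(t-\lambda(1-\beta^t)\bigr)$. Induction gives
\begin{equation}\label{eq:speed}
|y_t-x_{t-1}|\le\Delta(1-\beta^t)<\Delta,\qquad |y_t-x_0|\le L_t,\qquad |x_t-x_0|\le L_t .
\end{equation}
A constant unit thrust with no freeze travels exactly $L_t$. If the state is at rest at time $s$ and steps $s+1,\dots,t-1$ are moves, then
\begin{equation}\label{eq:flight}
y_t-x_{t-1}=U_{s,t}:=g\sum_{i=s+1}^t\beta^{t-i}e_i,\qquad
y_t-x_s=Z_{s,t}:=\Delta\sum_{i=s+1}^t(1-\beta^{t-i+1})e_i .
\end{equation}
The \emph{coasting point} $\Phi_t=x_t+\lambda u_t$ satisfies, at every move,
\begin{equation}\label{eq:coast}
\Phi_t=\Phi_{t-1}+\Delta e_t,\qquad |x_t-\Phi_t|\le\lambda\Delta .
\end{equation}

\paragraph{Geometry.} Fix a center $c$ and radii $0<\rin<\rout$, with $w=\rout-\rin$. They divide space into the open \emph{hole}, the closed \emph{band} $\{\rin\le|x-c|\le\rout\}$ and the open \emph{exterior}. Given a unit vector $\omega$, the \emph{channel} consists of the band points for which $x-c$ makes an angle less than $\gamma/2$ with $\omega$. The true freeze set $M_\gamma$, or \emph{wall}, is the band minus the channel. We set $M_{2\pi}=\emptyset$.

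\paragraph{Gate.} The start $x_0$ has a bounded density with compact support in the exterior. Thrusts are independent of the start and i.i.d.\ with law $\nu$. Let $\sigma$ be surface measure on the unit sphere and $\ell$ Lebesgue measure on the unit ball. We assume that, for some $C$,
\begin{equation}\label{eq:nu}
\nu\le C(\sigma+\ell),\qquad\text{and either }\ \nu\ge\sigma/C\ \text{ or }\ \nu\ge\ell/C .
\end{equation}
This covers both the uniform headings and the norm-capped cube thrusts of the ring paper. Let $\rint(\gamma,h)$ be the probability that a rollout enters the hole within $h$ steps.

\paragraph{Models.} An \emph{interior model} is any measurable model that agrees with the truth whenever the position and the landing are both outside the hole. A gate rollout falsifies it with probability at most $\rint$. The \emph{filled model} freezes on the union of $M_\gamma$ and the hole. It is an interior model and is falsified with probability exactly $\rint$. At $\gamma=0$ it is the ring paper's filled disc.

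\paragraph{Defaults.} The original instrument has $n=2$, uniform $\nu$ on the circle, $\beta=0.97$, $g=0.03$ (so $\Delta=1$), $c=(12,0)$, $\rin=3.5$, $\rout=5$ and $h=80$. The channel is \emph{facing} if $\omega=(-1,0)$ and \emph{hidden} if $\omega=(1,0)$. The ring paper uses a uniform start box without printing its size. We take $[-\frac12,\frac12]^2$, with the half-width of the cart instrument in \citet{omitted}. Only Section~\ref{sec:default} uses these values.

\section{Theory: the gate quotient at finite size}
\label{sec:theory}

In this section $f,\hat f:S\times A\to S$ are arbitrary measurable maps on standard Borel spaces, and $D=\{\hat f\ne f\}$ is their disagreement set. The gate draws a random initial state, follows a possibly history-dependent policy $\rho$ under $f$, and compares transitions exactly. Let $p_j$ be the probability that a gate rollout first queries $D$ at step $j$.

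\paragraph{Planners and their cost.} A planner is a randomized algorithm that receives an initial state drawn as for the gate, calls a model, and executes actions in the true system. Run it with $f$ and with $\hat f$, using the same start and seed. Let $\dv$ be the probability that the two transcripts of calls, answers and executed actions differ. The \emph{play cost} $\pc$ is the expected return with $f$ minus the expected return with $\hat f$, where the return is a $[0,1]$-valued function of the real trajectory. The runs coincide until a call falls in $D$, so
\begin{equation}\label{eq:hit}
|\pc|\le\dv=\Pr(\text{the run with $f$ makes a call in $D$}).
\end{equation}
This is the query-hit bound of \citet{verified}. Our task is to bound its right side by what the gate measures.

A \emph{search graph} $G$ is a directed graph on $\{0,\dots,Q\}$ in which edges go from smaller to larger vertices and every vertex but $0$ has an incoming edge. For $B\ge1$, a planner is \emph{$(G,B)$-sampling} if its model calls, in the run with $f$, have the following form.
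\begin{itemize}
\item Vertex $0$ holds the initial state.
\item At call $i$ the planner picks a parent among the in-neighbors of $i$, by any rule.
\item It then draws an action. Given everything so far, the action's law is at most $B\rho(\cdot\mid\eta)$, where $\eta$ is the history along the parent's branch.
\item Vertex $i$ holds the model's answer for the parent's state and that action.
\end{itemize}
Let $\Lambda_j$ be the number of paths with $j$ edges that start at $0$, and let $T$ be the greatest length of such a path. Put
\[
\Lambda=\max_{1\le j\le T}\Lambda_jB^j,\qquad p=p_1+\dots+p_T .
\]
A gate with $N$ rollouts of length $T$ accepts $\hat f$ with probability $(1-p)^N$.

\begin{theorem}[sharp gate quotient]\label{thm:quotient}
Fix $G$ and $B$.
\begin{enumerate}
\item[(i)] For every system, model and $(G,B)$-sampling planner,
\[
|\pc|\le\dv\le\sum_{j=1}^T\Lambda_jB^jp_j\le\Lambda p .
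\]
In particular, a model accepted with certainty at horizon $T$ almost surely produces the same transcript as the truth.
\item[(ii)] No coefficient $\Lambda_jB^j$ can be lowered, even in the bound on $\pc$. A model accepted with certainty at horizon $T-1$ can have $\pc>0$.
\item[(iii)] The supremum of $(1-p)^N\pc$ over systems, gate policies, models, returns and $(G,B)$-sampling planners is at most $\Lambda/(\mathrm eN)$, and is asymptotic to this as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Work in the run with $f$, and let $\eta_i$ be the history along the branch of vertex $i$. Fix a path $0=i_0\to\dots\to i_j$ in $G$. Let $E_m$ be the event that $i_l$ chooses parent $i_{l-1}$ for all $1\le l\le m$. For a history $\eta$ with $m\le j$ transitions, let $V_m(\eta)$ be the probability that $\eta$, continued by the gate, has its first query in $D$ at step $j$.

The function $V_{m-1}$ is the $\rho$-average of $V_m\ge0$ over the next action. Also, $E_m\subseteq E_{m-1}$, and $E_m$ is decided before call $i_m$ draws its action. Therefore
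\[
\mathbb E\bigl[\mathbf 1_{E_m}V_m(\eta_{i_m})\bigr]
\le B\,\mathbb E\bigl[\mathbf 1_{E_m}V_{m-1}(\eta_{i_{m-1}})\bigr]
\le B\,\mathbb E\bigl[\mathbf 1_{E_{m-1}}V_{m-1}(\eta_{i_{m-1}})\bigr].
\]
Since $\mathbb E V_0(\eta_0)=p_j$, the probability that this path is a branch which first meets $D$ at its last edge is at most $B^jp_j$. The earliest call in $D$ ends such a branch. Sum over paths and use \eqref{eq:hit}.

(ii) Fix $j\le T$ and $0<\eps<1/B$. We use a combination lock with $S=\{-1,0,\dots,j\}$, $A=\{0,1\}$ and start $0$. Let $f(s,1)=s+1$ for $0\le s<j$, let $j$ be absorbing, and send all other pairs to $-1$. The model differs only in $\hat f(j-1,1)=-1$. The gate plays $1$ with probability $\eps$, so $p=p_j=\eps^j$.

The planner draws its actions independently, with probability $B\eps$ of a $1$. It always picks an admissible parent holding the largest state. After its $Q$ calls it executes $j$ ones if some vertex holds state $j$, and zeros otherwise. The return is the indicator of reaching $j$. With $\hat f$ this return is $0$.

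Now run with $f$, and suppose that the calls drawing a $1$ are exactly the vertices $i_1,\dots,i_j$ of a path from $0$. All other calls yield $-1$ until state $j$ appears. Inductively, $i_m$ picks $i_{m-1}$ and holds $m$, so the return is $1$. Distinct paths have distinct vertex sets, so these events are disjoint, and
\begin{equation}\label{eq:lock}
\pc\ge\Lambda_j(B\eps)^j(1-B\eps)^{Q-j}=(1-o(1))\Lambda_jB^jp_j\qquad(\eps\to0).
\end{equation}
The case $j=T$ gives the second claim.

(iii) The upper bound follows from (i) and $p(1-p)^N\le1/(\mathrm eN)$. For the lower bound, use \eqref{eq:lock} with a $j$ attaining $\Lambda$ and $\eps=N^{-1/j}$.
\end{proof}

\begin{remark}[the constant for standard searches]
If parents may be chosen freely, then $\Lambda_j=\binom Qj$. Consider next random-shooting control with $h$ real steps and $K$ candidates of length $H$ per step, drawn from $\rho$. Each candidate is a chain of $H$ vertices. Its first vertex may attach to the first vertex of any candidate from the previous real step. Counting paths gives
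\[
T=h+H-1,\qquad \Lambda=\sum_{t=\max(1,h-H+1)}^{h}K^t .
\]
\end{remark}

\begin{remark}[structured candidates]
Some domination hypothesis is needed. If a planner calls a gate-null set with positive probability, then altering $f$ on that set gives $p=0<\dv$. The hypothesis can often be met by changing the gate. For example, suppose candidates consist of constant blocks with uniform values, plus three fixed constant sequences. Then $B=5$ works for the gate that chooses equally among a uniform action, the previous action and the three constants.
\end{remark}

\section{The leak law: one cross-section per landing}
\label{sec:leak}

We return to the shell and put $k=\lfloor w/\Delta\rfloor$. Constants $C$ may depend on the plant, the radii, the start law and $\nu$, but not on $\gamma$ or $h$ unless stated. We read $0^0$ as $1$.

The main difficulty in the upper bound is that thrust may be confined to a sphere. A single planar step can then hit a strip of width $\gamma$ with probability of order $\sqrt\gamma$, and freezes make the trajectory a nonlinear function of the thrusts. The first lemma handles both.

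\begin{lemma}[transverse smoothing]\label{lem:density}
Let $z\mapsto z^\perp$ be orthogonal projection onto any hyperplane through the origin, and let the freeze set be any Borel set. For $t\le h$, the density of $x_t^\perp$ is at most $Ch^3$ and that of $y_t^\perp$ is at most $Ch^4$. Also $\Pr(|U_{s,t}^\perp|\le\eps)\le C\eps^d$ for all $s<t$ and $\eps>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:nu}, $e^\perp$ has a density $\varphi(\xi)\le C(1-|\xi|^2)^{-1/2}$ on the unit ball of $\mathbb R^d$. Hence $\|\varphi\|_{3/2}\le C$. Young's inequality
\[
\|\varphi_1*\varphi_2*\varphi_3\|_\infty\le\|\varphi_1\|_{3/2}\|\varphi_2\|_{3/2}\|\varphi_3\|_{3/2}
\]
shows that a linear combination of three independent projected thrusts has bounded density, provided its coefficients are bounded away from zero.

Fix $t_1<t_2<t_3\le t$. On the event that these are the last three moves up to time $t$, all other steps in $[t_1,t]$ are freezes. On that event $x_t=W+\sum_{i=1}^3\alpha_ie_{t_i}$, where $W$ is a fixed linear function of the state at time $t_1-1$, and $\alpha_i\in[g,3g]$ depends only on the three times. The right side is defined on the whole probability space, and its projection has density at most $C$. So this event contributes at most $C|F|$ to $\Pr(x_t^\perp\in F)$, for every Borel set $F$.

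If there are at most two moves, fix their times. Then $x_t$ is $x_0$ plus a fixed combination of thrusts, and the bounded density of $x_0^\perp$ gives the same estimate. There are $O(h^3)$ cases in all, which proves the first claim.

Let $s<t$ be the last freeze before step $t$, or $0$ if there is none. Then $y_t=x_s+Z_{s,t}$. For each fixed $s$ the two summands are independent. Summing over $s$ proves the second claim.

If $t-s\ge3$, the last three thrusts give $U_{s,t}^\perp$ a bounded density. If $t-s\le2$, condition on the earlier thrusts. The event then confines $e_t^\perp$ to a ball of radius $\eps/g$ whose center has norm at most $\beta$. For $\eps\le g(1-\beta)/2$, the density $\varphi$ is uniformly bounded on that ball. For larger $\eps$, increase $C$.
\end{proof}

From now on $\perp$ denotes projection onto $\omega^\perp$. Consider a trajectory that enters the hole. Let $z_0$ be its last exterior position before the first entry. Let $z_1,\dots,z_{j+1}$ be the endpoints of the subsequent moves, where $z_{j+1}$ is the first one in the hole. Then $z_1,\dots,z_j$ lie in the channel. We call $j$ the \emph{crossing count}. Freezes may occur between these moves.

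\begin{lemma}[price of a crossing]\label{lem:cross}
Every entry has crossing count at least $k$. For each $j\ge0$, the probability of an entry within $h$ steps with crossing count at least $j$ is at most $C_jh^{j+3}\gamma^{dj}$.
\end{lemma}

\begin{proof}
A crossing with count $j$ has $w<|z_0-z_{j+1}|<(j+1)\Delta$, so $j\ge k$.

The second claim is trivial for $j=0$. The channel lies in the tube $|(x-c)^\perp|\le\eps$, where $\eps=\rout\gamma/2$. For $j=1$, sum the bound $Ch^3\eps^d$ of Lemma~\ref{lem:density} over the $h$ times.

Let $j\ge2$. Write $F_t$ for the event that step $t$ is a move with both endpoints in the tube. On $F_t$, by \eqref{eq:flight}, some $s<t$ satisfies
\[
|(x_s+Z_{s,t}-c)^\perp|\le\eps,\qquad |U_{s,t}^\perp|\le2\eps .
\]
For fixed $s$, the position $x_s$ is independent of the pair $(Z_{s,t},U_{s,t})$. Conditioning on this pair and using Lemma~\ref{lem:density} gives $\Pr(F_t)\le Ch^4\eps^{2d}$.

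Fix the times $t_2<\dots<t_j$ of the moves to $z_2,\dots,z_j$. Then $F_{t_2}$ occurs. For $i\ge3$, the velocity before step $t_i$ is $0$ or $z_{i-1}-z_{i-2}$, so its transverse part has norm at most $2\eps$. Since $|(z_i-z_{i-1})^\perp|\le2\eps$, we get $|ge_{t_i}^\perp|\le4\eps$. These $j-2$ conditions on thrusts are independent of each other and of $F_{t_2}$. Each has probability at most $C\eps^d$, because $ge_t=U_{t-1,t}$. Summing over at most $h^{j-1}$ choices of times completes the proof.
\end{proof}

For the lower bound, a \emph{$j$-witness of length $t$} consists of a start in the support of the start law and unit thrusts $e_1^*,\dots,e_t^*$ with the following properties. The wall-free positions lie in the exterior through time $t-j-1$. The next $j$ positions lie on the ray $c+\mathbb R_+\omega$, in the interior of the band, and $|e_i^{*\perp}|<1$ at these $j$ steps. The last position is in the hole.

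\begin{lemma}[thickening a witness]\label{lem:witness}
Fix a $j$-witness of length $t$ and $\delta>0$. There is $b>0$ such that, for all small $\gamma$, the following event has probability at least $b\gamma^{dj}$: the start and the first $t-1$ thrusts are within $\delta$ of the witness, and the first $t-1$ steps are moves. Consequently, for some $b'>0$, we have $\rint(\gamma,h)\ge b'\gamma^{dj}$ for all $h\ge t$ and small $\gamma$.
\end{lemma}

\begin{proof}
Shrink $\delta$ so that $\delta$-perturbations keep each wall-free position in its open region. These regions are the exterior, the interior of the band with $\langle x-c,\omega\rangle>0$, and the hole.

For each band step $i$ there are a ball $W_i\subset\mathbb R^d$ about $e_i^{*\perp}$ and a constant $b_i>0$ such that
\[
\nu\{e:|e-e_i^*|<\delta,\ e^\perp\in F\}\ge b_i|F|\qquad\text{for Borel }F\subset W_i .
\]
Indeed, $|e_i^{*\perp}|<1$, so near $e_i^*$ the sphere is a graph over $W_i$, and the ball contains a layer of fixed thickness along that graph. Either alternative in \eqref{eq:nu} gives the estimate.

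Require the start and the thrusts at exterior steps to be within $\delta'\le\delta$ of the witness. This has positive probability, independent of $\gamma$. Put $\eps=\rin\sin(\gamma/2)$. At each band step $i$ in turn, require $|e_i-e_i^*|<\delta$ and $|(y_i-c)^\perp|<\eps$. Such a landing is in the channel.

The second requirement places $e_i^\perp$ in the ball of radius $\eps/g$ about $-(x_{i-1}-c+\beta u_{i-1})^\perp/g$. All previous transverse positions are within $O(\delta'+\eps)$ of the witness's, so this center is within $O(\delta'+\eps)$ of $e_i^{*\perp}$. For a small fixed $\delta'$ and small $\gamma$, the ball therefore lies in $W_i$. Each band step thus has conditional probability at least a constant times $\gamma^d$. This proves the first claim. A last thrust within $\delta$ of $e_t^*$ has positive probability and completes the entry.
\end{proof}

\begin{lemma}[run-up]\label{lem:runup}
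There is $h_0$ such that every $h\ge h_0$ admits a $k$-witness of length $h$. It can be chosen so that replacing its last thrust by $\omega$ gives a landing outside the closure of the hole.
\end{lemma}

\begin{proof}
Take $c=0$. Fix $0<\tau<\min\{\rin,\,g,\,(k+1)\Delta-w\}$ and put $R_i=\rin-\tau+i\Delta$. Then
\[
0<R_0<\rin,\qquad \rin<R_i<\rout\quad(1\le i\le k),\qquad R_{k+1}>\rout .
\]
Let $m$ be large. From any admissible start, thrust radially outward until $\Phi$ lies in the path-connected set $\Omega=\{|z|>\rout+(\lambda+1)\Delta\}$. By \eqref{eq:coast}, two unit thrusts can shift $\Phi$ by any vector of length at most $2\Delta$, and three unit thrusts can return it to where it was. So we can bring $\Phi$ to $(R_m-\lambda\Delta)\omega\in\Omega$ at any sufficiently late time $h-m$, while keeping it within $\Delta$ of $\Omega$. By \eqref{eq:coast}, the position stays in the exterior.

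Now apply the thrust $-\omega$ for $m$ steps. For $0\le i\le m$ we have $\Phi_{h-i}=(R_i-\lambda\Delta)\omega$ and $|u_{h-i}+\Delta\omega|\le2\Delta\beta^{m-i}$. Hence
\[
|x_{h-i}-R_i\omega|\le2\lambda\Delta\beta^{m-i}.
\]
For large $m$, every position with $i>k$ is exterior. This is immediate when $R_i>\rout+2\lambda\Delta$, and the error tends to zero for the finitely many other $i$.

Finally adjust the thrusts at steps $h-k,\dots,h-1$ in order. Choose each transverse component so that the position lands on the axis. Keep the thrust of unit length, with negative $\omega$-component. These $k$ adjustments tend to zero as $m\to\infty$, uniformly in $h$. A fixed large $m$ therefore gives a witness. Reversing its last thrust gives a landing close to $(R_0+2g)\omega$, and $R_0+2g>\rin$.
\end{proof}

To measure harm we use the \emph{greedy planner}. At each of $h$ steps it draws two thrusts from $\nu$. It executes the first, unless the model predicts that only the second ends in the hole. Its return is $1$ if the real trajectory visits the hole and $0$ otherwise. This is random shooting with $K=2$ and $H=1$.

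\begin{theorem}[leak law]\label{thm:leak}
Let $k=\lfloor w/\Delta\rfloor$.
\begin{enumerate}
\item[(i)] For all $\gamma$ and $h$, a rollout falsifies any given interior model with probability at most $Ch^{k+3}\gamma^{(n-1)k}$. For every $(G,B)$-sampling planner, that model has
\[
|\pc|\le\dv\le C\Lambda T^{k+3}\gamma^{(n-1)k}.
\]
\item[(ii)] For each fixed $h\ge h_0$, the filled model and the greedy planner satisfy
\[
\rint(\gamma,h)=\Theta\bigl(\gamma^{(n-1)k}\bigr),\qquad \pc=\Theta\bigl(\gamma^{(n-1)k}\bigr)\qquad(\gamma\to0).
\]
\item[(iii)] Let $\gamma=0$. If $w\ge\Delta$, every interior model passes every gate from exterior starts, whatever its policy. It also leaves unchanged the transcript of every planner whose imagined rollouts begin at real states. If $w<\Delta$ and $h\ge h_0$, the filled model is falsifiable and has positive play cost for the greedy planner.
\end{enumerate}
\end{theorem}

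\begin{proof}
(i) Apply Lemma~\ref{lem:cross} with $j=k$. Then apply Theorem~\ref{thm:quotient}, using $p\le\rint(\gamma,T)$.

(ii) The upper bounds are (i). The lower bound on $\rint$ follows from Lemmas~\ref{lem:witness} and~\ref{lem:runup}.

From outside the hole, the filled model never predicts an entry. Its greedy planner therefore executes first candidates until it enters. With the truth, the planner does the same until either candidate lands in the hole, and it then enters. So the truth's return is at least the filled model's on every seed.

Take the witness of Lemma~\ref{lem:runup} and a small $\delta$. Suppose the first candidates realize the event of Lemma~\ref{lem:witness} through step $h-1$. Suppose also that at step $h$ the first candidate is within $\delta$ of $\omega$ and the second is within $\delta$ of $e_h^*$. Then the two returns are $1$ and $0$. This event has probability at least a constant times $\gamma^{dk}$.

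(iii) If $w\ge\Delta$, then $k\ge1$ and the channel is empty. By Lemma~\ref{lem:cross}, no action sequence lands in the hole. Thus no real or imagined query meets the disagreement set. If $w<\Delta$, then $k=0$. The witness avoids the band, so the lower bounds in (ii) hold at $\gamma=0$.
\end{proof}

\begin{corollary}[sample complexity of the hole]
Let $k\ge1$ and fix $h\ge h_0$. As $\gamma\to0$, a gate of size $N$ accepts the filled model with probability $\exp(-\Theta(N\gamma^{(n-1)k}))$. Moreover $\Theta(\gamma^{-(n-1)k})$ rollouts are necessary and sufficient to tell the hollow shell from the filled one with error probability at most $1/3$.
\end{corollary}

\begin{proof}
The acceptance probability is $(1-\rint)^N$. Under common starts and thrusts, the two systems give identical samples unless a rollout enters the hole. An entry is impossible in the filled system. So the total variation distance between the samples is exactly $1-(1-\rint)^N$.
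\end{proof}

\section{The original ring: facing is quadratic, hidden is cubic}
\label{sec:default}

At the defaults $k=1$. However, $80$ steps are too few for a full run-up, and the exponent then depends on where the channel is.

\begin{theorem}[orders at the defaults]\label{thm:default}
As $\gamma\to0$,
\[
\rint(\gamma,80)=\Theta(\gamma^2)\quad\text{(facing)},\qquad
\rint(\gamma,80)=\Theta(\gamma^3)\quad\text{(hidden)}.
\]
For the facing channel and every fixed $h\ge91$, we have $\rint(\gamma,h)=\Theta(\gamma)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:cross} and~\ref{lem:witness}, it suffices to exclude smaller crossing counts and to give witnesses. Assume $\gamma\le0.002$, so that channel points are within $0.005$ of the axis.

\emph{A speed bound.} Consider at most $m$ consecutive moves from rest. Let $X$ and $U$ be the components of the displacement and of the final velocity along a fixed unit vector. Let $\theta_i\in[-1,1]$ be the thrust component $i$ steps before the last, padded with zeros up to $i=m-1$. By \eqref{eq:flight} and \eqref{eq:coast}, $U=g\sum\beta^i\theta_i$ and $X+\lambda U=\sum\theta_i$. For an integer $0\le q\le m$ it follows that
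\[
U-g\beta^q(X+\lambda U)\le g\sum_{i<m}|\beta^i-\beta^q| .
\]
Since $g=1-\beta$ and $g\lambda=\beta$, this reads
\begin{equation}\label{eq:lp}
(1-\beta^{q+1})U\le1+\beta^m-2\beta^q+g\beta^q(X+m-2q).
\end{equation}
We need four instances.
\begin{center}
\begin{tabular}{crrrr}
\toprule
row & $m$ & $X$ at most & $q$ & $U$ at most\\
\midrule
1 & 80 & $10$ & 57 & 0.734\\
2 & 77 & $-16.49$ & 38 & 0.463\\
3 & 54 & $-4.6$ & 32 & 0.431\\
4 & 43 & $1.01$ & 29 & 0.451\\
\bottomrule
\end{tabular}
\end{center}
The position after a freeze is within $1$ of the band. So the start, and every position after a freeze, has abscissa in $[-0.5,18]$.

\emph{Count $1$ is impossible within $80$ steps, in either orientation.} Suppose $z_0,z_1,z_2$ is a crossing. No freeze separates its two moves, since they would then cover at most $1.03$. The two displacements therefore differ by at most $0.06$. With $a_i=|z_i^\perp|$, this gives $a_0\le a_2+0.07$. Cauchy--Schwarz then gives $a_0^2/9\le a_2^2/7+0.07^2/2$.

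The point $z_0$ is within $1$ of the channel, so $a_0<3$ and $\langle z_0-c,\omega\rangle>0$. The progress along $-\omega$ therefore exceeds
\[
\sqrt{25-a_0^2}-\sqrt{12.25-a_2^2}\ \ge\ 1.5-\frac{a_0^2}9+\frac{a_2^2}7\ >\ 1.497 .
\]
One of the two moves thus has component $U>0.748$ along $-\omega$. It ends within $1-\beta^{80}<0.92$ of the channel. Its final abscissa is therefore at most $9.5$ in the facing case and at least $14.5$ in the hidden case. Measured from the last freeze, or from the start, $X\le10$ in both cases. This contradicts row~1.

\emph{Count $2$ is impossible within $80$ steps for the hidden channel.} Suppose $z_0,\dots,z_3$ is a crossing, with the move to $z_1$ at step $t+1$. Then $x_t=z_0$ and $t\le77$. No freeze separates the moves to $z_1$ and $z_2$, since the three moves would then cover at most $1.09$. Thus $|u_{t+2}^\perp|\le0.01$, so $|u_{t+1}^\perp|\le0.04/\beta$ and $|z_0^\perp|<0.05$. Consequently $z_0$ has abscissa above $16.99$, whereas $z_3$ has abscissa below $15.5$.

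Let $U$ be the westward component of $u_t$, and $U^+=\max(U,0)$. For $i=1,2,3$, the $i$th move goes west by at most $\beta^iU^++1-\beta^i$. This holds also if a freeze precedes the last move. Hence $2.8236\,U^++0.1765>1.49$, and $U>0.465$.

Let $s<t$ be the last freeze, or $0$ if there is none. A freeze needs a landing of abscissa at least $7$. Since $0.5+L_{22}<7$, there is no freeze before step $23$. Measure $X$ westward from $x_s$ to $x_t$.
\begin{itemize}
\item If $s=0$, then $X\le-16.49$ and row~2 applies.
\item If $23\le s\le33$, then $x_s=x_{s-1}$ has abscissa at most $0.5+L_{32}<12.37$, and row~3 applies.
\item If $s\ge34$, then $X\le1.01$ and row~4 applies.
\end{itemize}
Each case contradicts $U>0.465$.

\emph{Facing witnesses.} Start at $(0.25,0)$ and thrust east. The abscissas at times $23,\dots,26$ are $6.964$, $7.482$, $8.016$ and $8.563$. This is a $2$-witness.

Next start at $(0.078,0)$, thrust west for $29$ steps, and then thrust east. For $t\ge29$ the abscissa is $0.078-L_t+2L_{t-29}$. It first decreases and then increases. At times $89,90,91$ it equals $6.994$, $7.747$ and $8.506$. This is a $1$-witness of length $91$.

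\emph{Hidden witness.} Put
\[
\zeta=\frac{\beta^{12}(0.4+0.6\beta^{66}-\beta^{46})}{1-\beta^{12}}=0.53042\ldots
\]
Start at $(0.09,\,6.4-12\zeta)=(0.09,\,0.0349\ldots)$ and use the following thrusts.
\begin{center}\small
\begin{tabular}{lccccc}
\toprule
steps & 1--20 & 21--42 & 43--66 & 67--78 & 79--80\\
thrust & $(0.8,0.6)$ & $(\sqrt{0.84},-0.4)$ & $(-\sqrt{0.84},-0.4)$ & $(-\sqrt{1-\zeta^2},\zeta)$ & $(-1,0)$\\
\bottomrule
\end{tabular}
\end{center}
By \eqref{eq:flight}, the choice of $\zeta$ gives $u_{78}^\perp=0$. By \eqref{eq:coast}, the choice of start gives $\Phi_{78}^\perp=0$. So the ordinate is exactly $0$ at times $77,\dots,80$. Formula \eqref{eq:flight} gives these positions.
\begin{center}\footnotesize
\begin{tabular}{lrrrrrrrrrr}
\toprule
$t$ & 26 & 31 & 32 & 42 & 45 & 76 & 77 & 78 & 79 & 80\\
\midrule
abscissa & 6.810 & 9.294 & 9.828 & 15.744 & 17.373 & 17.028 & 16.665 & 16.288 & 15.892 & 15.478\\
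ordinate & 4.423 & 4.986 & 5.054 & 5.022 & 4.796 & 0.016 & 0 & 0 & 0 & 0\\
\bottomrule
\end{tabular}
\end{center}
It remains to check that the path is exterior through time $76$. If a thrust component is positive and then negative, the corresponding velocity component changes sign at most once. Hence the abscissa rises and then falls, and it is still rising at time $42$. The ordinate rises and then falls on $[0,66]$. The table now gives the following bounds.
\begin{itemize}
\item For $t\le26$, the abscissa is below $7$.
\item For $26\le t\le31$, the abscissa is below $9.3$ and the ordinate is above $4.4$.
\item For $32\le t\le42$, the ordinate is above $5$.
\item For $42\le t\le45$, the abscissa is above $15.7$ and the ordinate is above $4.7$.
\item For $45\le t\le76$, the abscissa is above $17$.
\end{itemize}
Each bound implies $|x_t-c|>5$. This is a $3$-witness of length $80$.
\end{proof}

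\begin{remark}[lookahead changes the exponent]
Take the facing channel and random shooting with $80$ real steps and lookahead $H\ge12$. Reward only the hole, and break ties toward the first candidate. Until a call lands in the hole, the first candidate is always executed. The first $79$ real steps and the final lookahead therefore follow a gate rollout of length at least $91$. So the filled model has $\dv=\Theta(\gamma)$, although an $80$-step gate rollout falsifies it with probability only $\Theta(\gamma^2)$.
\end{remark}

\subsection{The $\gamma$-curves: Lipschitz, but not always monotone}
\label{sec:curves}

\begin{proposition}[Lipschitz modulus]\label{prop:lip}
Let $n=2$, with arbitrary parameters. The laws of $h$-step rollouts at widths $\gamma<\gamma'$ are within $Ch^5(\gamma'-\gamma)$ in total variation.
\end{proposition}

\begin{proof}
Couple the rollouts by common starts and thrusts, as in the ring paper. They agree until a landing falls in $M_\gamma\setminus M_{\gamma'}$. This set lies in two strips of width $\rout(\gamma'-\gamma)/2$. Apply Lemma~\ref{lem:density} to the projection normal to each strip, and sum over the $h$ landings.
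\end{proof}

The ring paper leaves open whether $\rint$ is nondecreasing in $\gamma$ (its statement M1) and whether it is largest at $\gamma=2\pi$ (M2). It observes individual rollouts that enter only because a freeze stops them. We show that this effect can reverse the order of the probabilities themselves.

\begin{proposition}[a wall can help]\label{prop:mono}
At the defaults with a facing channel and horizon $33$,
\[
\rint(3.11,33)>\rint(2\pi,33).
\]
\end{proposition}

\begin{proof}
Couple the two systems. We show that every wall-free entry is also an entry with the wall, and that the converse fails with positive probability.

Write a wall point as $z=c+R\mathbf n$, with $R\ge3.5$ and $|\mathbf n|=1$. The first coordinate of $\mathbf n$ is at least $-\cos1.555>-0.0158$. Write $c-x_0=(X,Y)$, so that $11.5\le X\le12.5$ and $|Y|\le0.5$. Then
\begin{align*}
\langle z-x_0,\mathbf n\rangle&\ge R-0.0158X-|Y|>2.8,\\
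|z-x_0|^2&\ge(R-|Y|)^2+X^2-0.0316RX>11.83^2 .
\end{align*}
The last expression is smallest at $R=3.5$, $X=11.5$, $|Y|=0.5$. Since $L_{31}<11.25$, no landing meets the wall before step $32$. The entry outcomes can therefore differ only if there is no earlier entry and $y_{32}=z$ is a wall point.

In that case let $\mathbf v=(z-x_0)/|z-x_0|$. Since $L_{32}<11.8663$, we have $\langle\mathbf v,\mathbf n\rangle>0.235$. By \eqref{eq:flight},
\[
\sum_{j=1}^{32}(1-\beta^j)\,|e_{33-j}-\mathbf v|^2=2\bigl(L_{32}-|z-x_0|\bigr)<0.073 .
\]
From $1-\beta^j\ge gj\beta^j$ we get $\sum_{j\ge1}\beta^{2j}/(1-\beta^j)\le g^{-1}\log(1/g)<117$. Without the wall, $u_{33}=ge_{33}+g\sum_{j=1}^{32}\beta^je_{33-j}$. Cauchy--Schwarz gives
\[
\langle u_{33},\mathbf n\rangle\ge0.235\,\beta(1-\beta^{32})-g-g\sqrt{0.073\cdot117}>0.02 .
\]
So $|x_{33}-c|>R$, and the wall-free rollout does not enter. This proves the inclusion.

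For strictness, start at $(0.5,0.5)$ and thrust along the upper tangent to the inner circle. The point of tangency is at distance $\sqrt{120.25}=10.9658\ldots$, strictly between $L_{30}$ and $L_{31}$. All positions through time $31$ are therefore outside the closed hole, and $|x_{31}-c|<3.512$. The landing $y_{32}$ has $|y_{32}-c|\approx3.614$. Its angle from the channel axis is
\[
\arctan\frac1{23}+\arctan\frac{\sqrt{120.25}}{3.5}+\arctan\frac{L_{32}-\sqrt{120.25}}{3.5}\approx1.557>1.555 .
\]
Thus $y_{32}$ is interior to the wall and step $32$ freezes. A final thrust toward $c$ moves $0.03$ and enters the hole. All these conditions are open, so they hold on a set of starts and thrusts of positive probability. By the previous paragraph, none of these rollouts enters without the wall.
\end{proof}

\section{Related work}

\paragraph{Code world models.} The instrument, the quotient, the crossing argument for $w>\Delta$ and the use of witness paths are due to \citet{ring}. That paper also suggests steering with only a few actions. Using measured factors, it argues for a lower bound of order $\gamma^2$ in the facing case. Theorem~\ref{thm:default} proves that order from both sides. \citet{omitted} shows that rules which agree with the truth on the reachable set are unfalsifiable and harmless, and gives coverage certificates under Lipschitz assumptions. \citet{verified} proves the query-hit bound, a coverage bound exponential in game depth, and an $O(\log(1/\delta)/N)$ bound on undetected error under the gate's own law. The transfer of that bound to play depends on a reach ratio. Theorem~\ref{thm:quotient} finds the optimal worst-case transfer constant for each search graph.

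\paragraph{Distribution shift and search.} Density-ratio bounds between a training distribution and a controller are standard in model-based reinforcement learning \citep{ross}. For a star graph, Theorem~\ref{thm:quotient} reduces to the familiar fact that choosing the best of $K$ samples inflates probabilities by at most $K$; see \citet{beirami} for finer results on that policy. Combination locks are a classical source of exploration lower bounds \citep{koenig}. \citet{orseau} bound the time that a policy-guided tree search needs to find a target. Our bound goes in the opposite direction and limits the chance of finding one.

\paragraph{Narrow passages.} Narrow-escape theory treats diffusions that leave through a small window \citep{holcman}. Here time is discrete, the horizon is fixed and only landings are tested. These features produce the integer exponents.

\section{Boundary results and limitations}

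\paragraph{The orders are asymptotic.} The constants in Theorems~\ref{thm:leak} and~\ref{thm:default} and in Proposition~\ref{prop:lip} are not optimized. Fast crossings are rare under random thrust, so the limiting orders may appear only at very small $\gamma$. They do not contradict the slopes that the ring paper measures at moderate widths.

\paragraph{Scope of the certificates.} Theorem~\ref{thm:quotient} assumes exact comparison and a model fixed before the gate sample is drawn. Its harm bounds concern sampling planners. A planner that constructs a witness deliberately can use the channel at every $\gamma>0$.

\paragraph{What remains open.} Proposition~\ref{prop:mono} rules out monotonicity theorems valid at all horizons. It does not decide M1 or M2 at horizon $80$. We also have no general formula for the exponent when $h<h_0$.

\section{Conclusion}

The gate quotient has a finite-sample form whose optimal constant is a weighted path count. On an enclosed mode, the unfalsifiable-and-harmless regime is the endpoint of a power law. Its exponent is the transverse dimension times the number of landings needed to cross. On the original ring this number is two for the facing channel and three for the hidden one, so two walls with the same topology require gates whose sizes differ by a power of the channel width.

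\section*{Reproducibility}

No simulation is used. Every decimal in Section~\ref{sec:default} comes from evaluating a formula given in the text at the stated parameters. Positions are rounded to three places, and upper bounds are rounded upward. The proofs have not been machine-checked.

\begin{thebibliography}{9}
\bibitem[Aguilar Mart\'in(2026a)]{verified} J.~Aguilar Mart\'in. When a verified world model still loses: play-adequacy vs prediction-accuracy in LLM-synthesized code world models. arXiv:2607.14169, 2026.
\bibitem[Aguilar Mart\'in(2026b)]{omitted} J.~Aguilar Mart\'in. An omitted mode is a rare rule: the sampling-verification danger law in continuous code world models. arXiv:2608.17956, 2026.
\bibitem[Aguilar Mart\'in(2026c)]{ring} J.~Aguilar Mart\'in. An enclosed mode is a gauge choice: topology relative to reach in certified code world models. arXiv:2608.28541, 2026.
\bibitem[Beirami et~al.(2025)]{beirami} A.~Beirami, A.~Agarwal, J.~Berant, A.~D'Amour, J.~Eisenstein, C.~Nagpal and A.~T. Suresh. Theoretical guarantees on the best-of-$n$ alignment policy. \emph{ICML}, PMLR 267:3580--3602, 2025.
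\bibitem[Holcman and Schuss(2014)]{holcman} D.~Holcman and Z.~Schuss. The narrow escape problem. \emph{SIAM Review}, 56:213--257, 2014.
\bibitem[Koenig and Simmons(1993)]{koenig} S.~Koenig and R.~G. Simmons. Complexity analysis of real-time reinforcement learning. \emph{AAAI}, 1993.
\bibitem[Lehrach et~al.(2025)]{lehrach} W.~Lehrach et~al. Code world models for general game playing. arXiv:2510.04542, 2025.
\bibitem[Orseau et~al.(2018)]{orseau} L.~Orseau, L.~Lelis, T.~Lattimore and T.~Weber. Single-agent policy tree search with guarantees. \emph{NeurIPS}, 2018. arXiv:1811.10928.
\bibitem[Ross and Bagnell(2012)]{ross} S.~Ross and J.~A. Bagnell. Agnostic system identification for model-based reinforcement learning. \emph{ICML}, 2012.
\end{thebibliography}

\end{document}
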